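# Sharp Approximation Rates for Combinations of ReLU and Squared ReLU Ridge Functions with Sparse Inner Layers

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine, up to constant factors, the dimension-free $L^2$ error of approximation by ridge combinations with activation $(z)_+^r$, $r\in\{1,2\}$, and sparse inner parameters. Suppose first that there are $m$ terms with $k$ inputs each, and put $q=\min\{k,\log(em)\}$. On the convex hull of the ridge functions, the error is of order $m^{-1/2}+k^{-r/2}q^{-r/2-1/4}$ for uniform inputs and $m^{-1/2}+(kq)^{-r/2}$ for the worst input distribution. Under a spectral condition of order $s$, it is $m^{-1/2}+(kq)^{-s/2}$ in both cases. Suppose next that there are $N$ nonzero inner parameters in total and that the outer $\ell^1$ norm is at most $V$. For the worst input distribution, the optimal exponent of $N$ is then a step function of $V$, with jumps exactly at the odd integers. For the ReLU it equals $1/4$ when $1\le V<3$, $1/3$ when $3\le V<5$, $3/8$ when $5\le V<7$, and so on.

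## 1 Introduction

A network with one hidden layer computes a function on $D=[-1,1]^d$ of the form

$$g(x)=\sum_{j=1}^m b_j\,\phi(a_j\cdot x-t_j),\qquad \|a_j\|_1\le1,\quad b_j,t_j\in\mathbb R. \tag{1}$$

We take $\phi(z)=(z)_+^r$, where $r=1$ (ReLU) or $r=2$ (squared ReLU). We call $m$ the *width*, $\max_j\|a_j\|_0$ the *fan-in*, $\sum_j\|a_j\|_0$ the *number of connections*, and $\sum_j|b_j|$ the *outer norm*. When $d$ is very large, as in high-dimensional regression [3], the size of a network depends as much on its inner sparsity as on its width.

We consider two classes of targets. The class $\mathcal F_r$ consists of the functions

$$f(x)=\int\eta(t,a)\,\phi(a\cdot x-t)\,dQ(t,a), \tag{2}$$

where $Q$ is a probability measure on $[0,1]\times\{a:\|a\|_1=1\}$ and $\eta=\pm1$. The spectral class $\mathcal S_s$ consists of the real functions $f(x)=\int e^{i\omega\cdot x}dF(\omega)$ on $D$, where $F$ is a complex measure with $\int(1+\|\omega\|_1)^s\,d|F|\le1$.

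Klusowski and Barron [1, Theorem 5] proved that every $f\in\mathcal F_r$ has an approximant of width $m$, fan-in $k$ and outer norm one whose $L^2$ error is at most

$$\sqrt{1/m+1/k^r}. \tag{3}$$

Their proof samples ridge functions and then samples inputs for each of them, and it works for any input distribution. They deduce the same rate under a spectral condition of order $r+1$. With $N=mk$ connections, (3) gives $N^{-1/4}$ for the ReLU and $N^{-1/3}$ for the squared ReLU. The lower bounds in [1] do not involve inner sparsity, which leaves the following questions.

- How many inputs per term does a network of width $m$ need?
- How many connections does it need in total, and how many can be saved by allowing a larger outer norm than that of the target?

Section 2 answers the first question. For example, the rate $m^{-1/2}$ holds on $\mathcal S_s$ if and only if the fan-in is at least of order $m^{1/s}/\log m$. For $s=2,3$, the bound (3) requires fan-in $m$ and $m^{1/2}$, respectively. With unlimited width and uniform inputs, the optimal errors on $\mathcal F_1$ and $\mathcal F_2$ are $k^{-5/4}$ and $k^{-9/4}$, where (3) gives $k^{-1/2}$ and $k^{-1}$.

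Section 3 answers the second question for the worst input distribution. With outer norm at most $V$, the optimal error on $\mathcal F_r$ is of order $N^{-\alpha}$, with $\alpha$ as follows.

| Range of $V$ | $[1,3)$ | $[3,5)$ | $[5,7)$ | $[2L-1,2L+1)$ |
|---|---|---|---|---|
| ReLU | $1/4$ | $1/3$ | $3/8$ | $L/(2L+2)$ |
| Squared ReLU | $1/3$ | $3/7$ | $7/15$ | $(2^L-1)/(2^{L+1}-1)$ |

Thus the construction of [1] is optimal until the outer norm is allowed to triple, at which point it can be beaten by a power of $N$.

To our knowledge, (3) was the best dimension-free bound stated for these problems. The improvements of the classical rate $m^{-1/2}$ [2] by Makovoz [4] and by Siegel and Xu [5, 6] concern fixed $d$ and dense inner vectors. Path sampling [7, 8] gives error $N^{-1/2}$ times a factor that can be as large as the square root of the width of the target. Section 3 shows that no construction of bounded outer norm can remove such a factor.

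Several related results come from other fields. Trade-offs between degree and weight are known for polynomial approximation of Boolean functions [9, 10]. The quantity $(kq)^{-1/2}$ also arises in estimating the distribution of the biases of $m$ coins from $k$ tosses each [11]. The extra factor $q^{-1/4}$ for uniform inputs parallels Peres' theorem on half-spaces [12].

The upper bound in Section 3 applies antithetic multilevel Monte Carlo [13, 14, 15] with a fixed number of levels. The main contribution of that section is the converse, which shows that every network must pay as much outer norm as the multilevel one.

We write $\|\cdot\|_P$ for the $L^2(P)$ norm, $P_0$ for the uniform distribution on $D$, $\|\nu\|$ for the total variation of a measure, and $a(l)$ for the $l$-th component of $a$. The positive constants $c,C$ may change from line to line. They depend at most on $s$ in Section 2 and on $L$ in Section 3, and never on $d$. We use the cube slicing theorems of Hensley [16] and Ball [17]: if $X\sim P_0$ and $a\ne0$, the density $p_a$ of $a\cdot X$ satisfies

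$$\frac1{2\|a\|_2}\le p_a(0)=\max p_a\le\frac1{\sqrt2\,\|a\|_2}. \tag{4}$$

## 2 $L^2$ approximation with bounded fan-in

### 2.1 Positive results

For $m,k\ge1$, let $\mathcal N_{m,k}$ be the set of functions (1) with width at most $m$, fan-in at most $k$, and unrestricted outer norm. Put

$$q=\min\{k,\log(em)\},\qquad\beta=(r+1)/3.$$

**Theorem 1.** *Let $f\in\mathcal F_r$ and let $P$ be a probability measure on $D$. There is $g\in\mathcal N_{m,k}$ with*

$$\|f-g\|_P\le C\big(m^{-1/2}+(kq)^{-r/2}\big). \tag{5}$$

*For uniform inputs, there is $g\in\mathcal N_{m,k}$ with*

$$\|f-g\|_{P_0}\le C\big(m^{-1/2}+k^{-r/2}q^{-r/2-1/4}\big). \tag{6}$$

**Theorem 2.** *Let $s>\beta$, let $f\in\mathcal S_s$, and let $P$ be a probability measure on $D$. There is $g\in\mathcal N_{m,k}$ with*

$$\|f-g\|_P\le C\big(m^{-1/2}+(kq)^{-s/2}\big). \tag{7}$$

The rate (7) is the same for both activations. The idea is to make the frequencies sparse before introducing the activation. A compound Poisson formula does this with exponentially small bias.

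**Lemma 1.** *There is $c_0>0$ with the following property. If $\lambda=\|\omega\|_1\le c_0k$, there is a complex measure $\nu_\omega$ on $\{\xi:\|\xi\|_0\le k\}$ such that*

$$\sup_{x\in D}\Big|e^{i\omega\cdot x}-\int e^{i\xi\cdot x}d\nu_\omega(\xi)\Big|\le e^{-k/2}$$

*and, for $0\le p\le3$,*

$$\int(1+\|\xi\|_1)^p\,d|\nu_\omega|\le C(1+\lambda)^pe^{C\lambda^2/k}.$$

*Proof.* We may assume $\omega\ne0$ and $c_0\le1/8$. Put $\kappa=k/8$ and $\theta=\lambda/\kappa\le1$. Fix a smooth cutoff $\chi$ that equals one on $[-1,1]$ and vanishes outside $[-2,2]$. The function

$$-\kappa\chi(y)(e^{i\theta y}-1-i\theta y)$$

and its first five derivatives are bounded by $C\kappa\theta^2$. It therefore equals $\int e^{i\zeta y}\rho(\zeta)d\zeta$ with $|\rho(\zeta)|\le C\kappa\theta^2(1+|\zeta|)^{-5}$. Hence

$$i\lambda y=-\kappa+\kappa e^{i\theta y}+\int e^{i\zeta y}\rho(\zeta)\,d\zeta,\qquad|y|\le1.$$

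Set $y=\operatorname{sgn}(\omega(l))x(l)$ and average over $l$ with weights $|\omega(l)|/\lambda$. This gives

$$i\omega\cdot x=-\kappa+\int e^{i\xi\cdot x}d\Gamma(\xi),\qquad x\in D,$$

where $\Gamma$ is supported on the coordinate axes and

$$\|\Gamma\|\le\kappa+C\lambda^2/k,\qquad M_j:=\int\|\xi\|_1^j\,d|\Gamma|\le C\lambda\quad(j=1,2,3).$$

Choose $c_0$ so that $\|\Gamma\|\le k/6$. Exponentiate the identity and truncate the series, setting

$$\nu_\omega=e^{-\kappa}\sum_{n=0}^k\Gamma^{*n}/n!.$$

This measure is supported on $k$-sparse vectors. The omitted terms have total variation at most

$$\sum_{n>k}\|\Gamma\|^n/n!\le e^{-k+e\|\Gamma\|}\le e^{-k/2}.$$

Finally, $|\nu_\omega|$ is dominated by $e^{\|\Gamma\|-\kappa}$ times the compound Poisson law with intensity $|\Gamma|$. Under that law, $\mathbb E\|\xi\|_1^3\le M_3+3M_1M_2+M_1^3\le C(1+\lambda)^3$. Jensen's inequality gives the remaining moments. ∎

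The next lemma converts waves into ridge combinations without changing their supports. It uses stratified sampling as in [1, 4]. See [6] for related bounds without sparsity.

**Lemma 2.** *Let $f(x)=\operatorname{Re}\int e^{i\xi\cdot x}d\nu(\xi)$, where $\nu$ is supported on $k$-sparse vectors and $v=\int(1+\|\xi\|_1)^\beta d|\nu|<\infty$. For every $P$ there is $g\in\mathcal N_{m,k}$ with $\|f-g\|_P\le Cv\,m^{-1/2}$.*

*Proof.* Write $f(x)=\int\cos(\xi\cdot x+b(\xi))\,d|\nu|$. Fix $\xi=\lambda a$ with $\lambda=\|\xi\|_1$, taking $a=0$ if $\xi=0$. Put $w(\xi)=(1+\lambda)^\beta$ and $h(u)=\cos(\lambda u+b(\xi))$. By Taylor's formula, $h$ agrees on $[-1,1]$ with a polynomial of degree at most $r$ plus

$$\frac1{r!}\int_{-1}^1h^{(r+1)}(t)\,\phi(u-t)\,dt.$$

The polynomial is a combination of $\phi(u+1),\dots,\phi(u+r+1)$.

Divide $[-1,1]$ into $J=\lceil w^2\rceil$ equal intervals, and divide each interval according to the sign of $h^{(r+1)}$. From each stratum of positive mass, independently draw one $t$ with density proportional to $|h^{(r+1)}|$. Give $\phi(u-t)$ the signed mass of the stratum as its coefficient.

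Each mass is at most $2\lambda^{r+1}/J$ in absolute value, and $\phi(u-t)$ varies by at most $C/J$ within a stratum. The total variance is therefore at most $C\lambda^{2r+2}J^{-3}\le C$. Setting $u=a\cdot x$, we obtain a random combination $Y_\xi$ with at most $Cw^2$ terms and fan-in at most $k$ such that

$$\mathbb EY_\xi(x)=\cos(\xi\cdot x+b(\xi)),\qquad\mathbb EY_\xi(x)^2\le C.$$

Now draw points $\xi_n$ from a Poisson process with intensity $\tau w^{-1}d|\nu|$, and set $g=\tau^{-1}\sum_nw(\xi_n)Y_{\xi_n}$ with conditionally independent $Y_{\xi_n}$. Then $g(x)$ has mean $f(x)$ and variance at most $Cv/\tau$, and the expected width is at most $C\tau v$. Take $\tau=m/(3Cv)$. By Markov's inequality, with probability at least $1/3$ the width is at most $m$ and $\|f-g\|_P^2\le3Cv/\tau$. ∎

*Proof of Theorem 2.* We begin with a reduction that also serves for Theorem 1. Put

$$q_0=\delta q,\qquad\Lambda=\sqrt{kq_0},$$

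where $0<\delta\le c_0^2$ will be chosen below. Then $\Lambda\le c_0k$. Let $f_0=\operatorname{Re}\int e^{i\omega\cdot x}dF_0$, with $F_0$ supported on $\|\omega\|_1\le\Lambda$. Suppose that

$$I:=\int(1+\|\omega\|_1)^\beta e^{C\|\omega\|_1^2/k}\,d|F_0|\le C_1\big(1+k^{-\gamma/2}e^{C_1q_0}\big), \tag{8}$$

where $C$ comes from Lemma 1, and $C_1,\gamma>0$ do not depend on $\delta$. Applying Lemma 2 to $\nu=\int\nu_\omega\,dF_0(\omega)$ gives $g\in\mathcal N_{m,k}$ with

$$\|f_0-g\|_P\le(e^{-k/2}+Cm^{-1/2})I.$$

Given $A>0$, choose $\delta$ so that $C_1\delta\le\min\{1/4,\gamma/(8A)\}$. Since $q\le k$, we have $e^{-k/2}I\le Ce^{-k/4}$. Also $e^{C_1q_0}\le(em)^{C_1\delta}$. This is at most $Ck^{\gamma/2}$ when $m\le k^{4A}$, and it is always at most $Cm^{1/4}$. Considering the cases $m\le k^{4A}$ and $m>k^{4A}$ separately, we find

$$\|f_0-g\|_P\le C(m^{-1/2}+k^{-A}). \tag{9}$$

For $f\in\mathcal S_s$, let $F_0$ be the restriction of $F$ to $\|\omega\|_1\le\Lambda$. Then $|f-f_0|\le\Lambda^{-s}$ on $D$. Splitting the integral at $\|\omega\|_1=\sqrt k$ proves (8) with $\gamma=s-\beta$. Taking $A=s$ in (9) gives (7), since $k^{-s}\le(kq)^{-s/2}$. ∎

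*Proof of Theorem 1.* We use the same reduction with $A=3$ and $\gamma=1/4$. The $r$-th derivative of $\chi(u)\phi(u-t)$ has bounded variation, uniformly in $t\in[0,1]$. Hence

$$\phi(u-t)=\int e^{i\lambda u}\rho_t(\lambda)\,d\lambda\quad(|u|\le1),\qquad|\rho_t(\lambda)|\le C(1+|\lambda|)^{-r-1}. \tag{10}$$

**Case I: arbitrary $P$.** Restrict (10) to $|\lambda|\le\Lambda$ and substitute into (2). The resulting $f_0$ satisfies $|f-f_0|\le C\Lambda^{-r}$. Since $\beta+1/4<r$, splitting at $\sqrt k$ again proves (8). Now (9) gives (5).

**Case II: $P=P_0$.** If $q_0<1$, then $q$ is bounded and Case I suffices. Assume $q_0\ge1$. Fix $(t,a)$ and put

$$U=a\cdot X,\quad X\sim P_0,\qquad B=(\sqrt k\,\|a\|_2)^{-1/3}.$$

By (4) and Plancherel's theorem, restricting (10) to $|\lambda|\le T$ incurs squared $L^2(P_0)$ error at most $C\sqrt k\,B^3T^{-2r-1}$. Take $T=\Lambda$ if $B\le e^3$, and $T=B\Lambda$ otherwise. Since $2r+1\ge3$, the error in either case is at most

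$$Ck^{1/4}\Lambda^{-r-1/2}=C\Lambda^{-r}q_0^{-1/4}. \tag{11}$$

When $B>e^3$, we must still replace the frequencies $\Lambda<|\lambda|\le B\Lambda$. We can do so because $U$ is then concentrated near zero. Put $\tau=\Lambda/q_0=\sqrt{k/q_0}$ and expand

$$\exp\big(i(\lambda/\tau)\arcsin v\big)=\sum_{l\ge0}c_lv^l.$$

On the complex disc $|v|\le1/B$ we have $|\arcsin v|\le2/B$. Cauchy's estimate therefore gives $|c_l|\le e^{2q_0}B^l$. Let

$$J=\lceil3q_0/\log B\rceil,\qquad T_\lambda(u)=\sum_{l<J}c_l\sin^l(\tau u).$$

Note that $J-1<q_0$ and $J\le2q_0$. Thus $T_\lambda$ is a combination of exponentials with frequencies in $[-\Lambda,\Lambda]$. The absolute values of its coefficients sum to at most $2e^{2q_0}B^{J-1}\le2e^{5q_0}$.

With $z=B\tau|u|$, we have

$$|e^{i\lambda u}-T_\lambda(u)|\le3e^{2q_0}(2z)^J\qquad(u\in\mathbb R).$$

For $z\le1/2$, this follows by summing the tail of the series. For $z>1/2$, it follows by bounding the left side by $1+e^{2q_0}\sum_{l<J}z^l$.

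Comparison with Gaussian moments gives $\mathbb EU^{2J}\le(2J-1)!!\,\|a\|_2^{2J}\le J^J\|a\|_2^{2J}$. Consequently,

$$\big(\mathbb E|e^{i\lambda U}-T_\lambda(U)|^2\big)^{1/2}\le3e^{2q_0}(2\sqrt2\,B^{-2})^J\le3e^{2q_0}B^{-J}\le3e^{-q_0}.$$

Replace $e^{i\lambda u}$ by $T_\lambda(u)$ for $\Lambda<|\lambda|\le B\Lambda$. These frequencies have mass at most $C\Lambda^{-r}$ in (10), so the error is still of order (11).

Integrating against $\eta\,dQ$ and taking real parts gives $f_0$ with $\|f-f_0\|_{P_0}\le C\Lambda^{-r}q_0^{-1/4}$. Its spectral measure is that of Case I plus a measure of mass at most $C\Lambda^{-r}e^{5q_0}$ on $\|\omega\|_1\le\Lambda$. The added measure contributes at most $C\Lambda^{\beta-r}e^{Cq_0}\le Ck^{-1/8}e^{Cq_0}$ to $I$. Hence (8) holds, and (9) gives (6). ∎

**Remark 1.** The spectral hypothesis of [1] is $v_{f,r+1}=\int\|\omega\|_1^{r+1}d|F|<\infty$, with the Taylor polynomial of degree $r$ at zero subtracted from $f$. The adjusted function lies in $Cv_{f,r+1}\mathcal S_{r+1}$, so Theorem 2 applies to it. To see this, write each wave as $e^{i\lambda u}$ with $\lambda=\|\omega\|_1$. Multiply its Taylor remainder by $\chi(u)$ if $\lambda\le1$, and multiply only its Taylor polynomial by $\chi(u)$ if $\lambda>1$.

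**Remark 2.** The gain in the exponent of $k$ does not require large outer weights. Truncate $f\in\mathcal S_{r+1}$ at frequency $c_0\sqrt k$ and apply Lemma 1 with $p=r+1$. The result has $k$-sparse frequencies and bounded $v_{f,r+1}$. Sampling its ridge representation from [1] gives error $C(m^{-1/2}+k^{-(r+1)/2})$. The approximant is a polynomial of degree at most $r$ plus an equally weighted combination of bounded outer norm.

### 2.2 Lower bounds

Each of the three rates above is optimal for all $m$ and $k$.

**Theorem 3.** *For all $m,k\ge1$,*

$$\sup_{d,P}\ \sup_{f\in\mathcal F_r}\ \inf_{g\in\mathcal N_{m,k}}\|f-g\|_P\ge c\big(m^{-1/2}+(kq)^{-r/2}\big),$$

$$\sup_d\ \sup_{f\in\mathcal F_r}\ \inf_{g\in\mathcal N_{m,k}}\|f-g\|_{P_0}\ge c\big(m^{-1/2}+k^{-r/2}q^{-r/2-1/4}\big),$$

$$\sup_d\ \sup_{f\in\mathcal S_s}\ \inf_{g\in\mathcal N_{m,k}}\|f-g\|_{P_0}\ge c\big(m^{-1/2}+(kq)^{-s/2}\big).$$

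*In each line, the second term remains a lower bound when $g$ ranges over all sums of $m$ square-integrable functions of $k$ coordinates each.*

*Proof.* It suffices to establish the two terms separately.

**The width term.** Let $d=8m$ and $f(x)=d^{-1}\sum_lh(x(l))$, where $h=\phi$ for $\mathcal F_r$ and $h=2^{-s}\cos$ for $\mathcal S_s$. Consider the density $\rho(y)=\frac{315}{256}(1-y^2)_+^4$. For each choice of $h$, we have $\int h\rho''\ne0$.

Since $\rho/4\le1/2$, a uniform coordinate can be generated by drawing from $\rho$ with probability $1/4$ and from another density otherwise. Condition on the set $S$ of coordinates drawn from $\rho$ and on the values of all other coordinates. The remaining density is $\varrho=\prod_{l\in S}\rho(x(l))$.

Let $\Pi$ be the projection of $\mathbb R^S$ onto the orthogonal complement of the restrictions of $a_1,\dots,a_m$. Then $\operatorname{tr}\Pi\ge|S|-m$. On the set where $\varrho>0$, put

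$$W=\varrho^{-1}\sum_{l,l'\in S}\Pi_{ll'}\,\partial_l\partial_{l'}\varrho.$$

The function $g$ is constant in the directions of the range of $\Pi$, so $\int gW\varrho=0$. On the other hand,

$$\int fW\varrho=\frac{\operatorname{tr}\Pi}{d}\int h\rho'',\qquad\int W^2\varrho\le C\sum_{l,l'}\Pi_{ll'}^2=C\operatorname{tr}\Pi.$$

The inequality holds because $\rho'/\rho$ and $\rho''/\rho$ are centered and square-integrable under $\rho$, which makes terms with different unordered pairs $\{l,l'\}$ orthogonal. By Cauchy–Schwarz, the conditional squared error is at least $c(|S|-m)/d^2$. Since $\mathbb E|S|=2m$, we obtain $\|f-g\|_{P_0}^2\ge c/m$.

**The fan-in term.** Let $A\ge3$ be a sufficiently large integer constant, and put

$$d=Ak,\qquad\mu=\sqrt{Aq}\le\sqrt d,\qquad Z=d^{-1/2}\sum_lx(l).$$

Expectations below are under $P_0$. Let $g$ be a sum of $m$ functions of $k$ coordinates each, and let $T_1,\dots,T_{m'}$ be the distinct coordinate sets. Then $m'\le\min\{m,\binom dk\}\le(eA)^q$.

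Take a tensor product orthonormal basis of $L^2(P_0)$ whose univariate factors include the constant function. Let $\mathcal G$ be the closed span of the basis functions that depend only on the coordinates in some $T_j$. Then $g\in\mathcal G$. For $\mu\le\lambda\le2\mu$, the projection of $e^{i\lambda Z}$ onto $\mathcal G$ has squared norm at most

$$\sum_{j\le m'}\big\|\mathbb E[e^{i\lambda Z}\mid x_{T_j}]\big\|_{P_0}^2=m'\Big(\frac{\sin(\lambda/\sqrt d)}{\lambda/\sqrt d}\Big)^{2(d-k)}\le(eA)^qe^{-Aq/6}\le e^{-\mu^2/8}. \tag{12}$$

Here we used $0\le(\sin y)/y\le e^{-y^2/6}$ for $0<y\le\pi$.

The function $(1+\mu\sqrt d)^{-s}\cos(\mu Z)$ belongs to $\mathcal S_s$. We have $\mathbb E\cos^2(\mu Z)\ge1/2$, because $\mathbb E\cos(2\mu Z)\ge0$. By (12), its distance from $\mathcal G$ is at least $\frac12(1+\mu\sqrt d)^{-s}\ge c(kq)^{-s/2}$.

For $\mathcal F_r$, take $f=d^{-r/2}\phi(Z)$. By scaling, it suffices to bound the error in approximating $\phi(Z)$. Fix a smooth probability density $w$ with compact support in $(1,2)$, and define

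$$\psi(y)=\int e^{i\xi y}w(\xi)\,d\xi,\qquad\Psi=\psi(\mu Z).$$

Then $\psi$ is a Schwartz function, and

$$\int_0^\infty y^r\psi(y)\,dy=r!\,i^{r+1}\int\xi^{-r-1}w(\xi)\,d\xi\ne0.$$

The density $p_Z$ of $Z$ satisfies $1/2\le p_Z(0)=\max p_Z\le1$ by (4). It is also Lipschitz uniformly in $d\ge3$. Indeed, the inequality $|(\sin y)/y|\le(1+y^2/3)^{-1/2}$ bounds its characteristic function by $(1+\xi^2/9)^{-3/2}$. Since $\mu\ge\sqrt A$ is large, it follows that

$$|\mathbb E\phi(Z)\Psi|=\mu^{-r-1}\Big|\int_0^\infty y^r\psi(y)p_Z(y/\mu)\,dy\Big|\ge c\mu^{-r-1},\qquad\mathbb E|\Psi|+\mathbb E|\Psi|^2\le C/\mu.$$

If $\|g\|_{P_0}>2$, then $\|\phi(Z)-g\|_{P_0}\ge1$, which is more than we need. Otherwise, (12) gives $|\mathbb Eg\Psi|\le2e^{-\mu^2/16}$, and so

$$|\mathbb E(\phi(Z)-g)\Psi|\ge c\mu^{-r-1}.$$

Cauchy–Schwarz now gives $\|\phi(Z)-g\|_{P_0}\ge c\mu^{-r-1/2}$. If $P_1$ is the probability measure proportional to $|\Psi|\,dP_0$, the same display gives $\|\phi(Z)-g\|_{P_1}\ge c\mu^{-r}$. Multiplying by $d^{-r/2}$ proves the second assertion, and it proves the first with $P=(P_0+P_1)/2$. ∎

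## 3 $L^2$ approximation with bounded total $\ell^0$ and outer $\ell^1$ norm

We now allow different terms to have different numbers of inputs, and we restrict the outer norm. Let $\mathcal C_{N,V}$ be the set of functions (1), of any width, with $\sum_j\|a_j\|_0\le N$ and $\sum_j|b_j|\le V$. Define

$$E_r(N,V)=\sup_{d,P}\ \sup_{f\in\mathcal F_r}\ \inf_{g\in\mathcal C_{N,V}}\|f-g\|_P.$$

**Theorem 4.** *Let $L\ge1$ be an integer, let $2L-1\le V<2L+1$, and put $R=1+r+\dots+r^L$. For all $N\ge1$,*

$$c\,(2L+1-V)^{r+1}N^{-\frac12+\frac1{2R}}\le E_r(N,V)\le C\,N^{-\frac12+\frac1{2R}}.$$

**Remark 3.** The odd integers arise as follows. Resolving the singularity of $\phi$ at a fine scale takes one unit of outer norm, placed on terms with many inputs. There can be only a few such terms, so their sum fluctuates at coarser scales. Cancelling those fluctuations takes a second unit. Every scale therefore costs two units, except the coarsest, which costs one.

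Both bounds use the following sequence, defined for $K\ge1$:

$$k_0=1,\qquad k_\ell=Kk_{\ell-1}^r\quad(1\le\ell\le L).$$

It satisfies

$$Kk_L^r=K^R. \tag{13}$$

*Proof of the upper bound.* For $N<2L$, take $g=0$. Otherwise, let $K=\lfloor(N/2L)^{1/R}\rfloor$.

As in [1], draw $(t,a)$ from $Q$. Given $a$, draw independent vectors $\tilde a_1,\tilde a_2,\dots$, each equal to $\operatorname{sgn}(a(l))e_l$ with probability $|a(l)|$, where $e_l$ is the $l$-th standard basis vector. For a finite index set $I$, let $u_I$ be the average of $\tilde a_n\cdot x$ over $n\in I$. This linear form has unit $\ell^1$ norm and at most $|I|$ nonzero coefficients. Its conditional mean is $a\cdot x$.

Write $[n]=\{1,\dots,n\}$ and put $Y_1=\eta\,\phi(u_{[k_1]}-t)$. For $2\le\ell\le L$, partition $[k_\ell]$ into groups $I$ of size $k_{\ell-1}$, and put

$$Y_\ell=\eta\Big(\phi(u_{[k_\ell]}-t)-\frac{k_{\ell-1}}{k_\ell}\sum_I\phi(u_I-t)\Big).$$

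Each $Y_\ell$ has at most $2k_\ell$ connections. Its outer norm is one if $\ell=1$ and two otherwise.

For $r=1$, the function $\phi$ is 1-Lipschitz. For $r=2$, we have $|\phi(z)-\phi(z')-\phi'(z')(z-z')|\le|z-z'|^2$, and the linear terms cancel because $u_{[k_\ell]}$ is the average of the $u_I$. In both cases, for $\ell\ge2$, $|Y_\ell|$ is at most the average of $|u_I-u_{[k_\ell]}|^r$. The second and fourth moment bounds for averages of bounded independent variables give

$$\mathbb EY_\ell(x)^2\le Ck_{\ell-1}^{-r}.$$

This also holds for $\ell=1$. The means telescope, and the same properties of $\phi$ give

$$\Big|\sum_{\ell=1}^L\mathbb EY_\ell(x)-f(x)\Big|\le\mathbb E|u_{[k_L]}-a\cdot x|^r\le k_L^{-r/2}.$$

Let $g$ be the sum over $\ell$ of the average of $(k_L/k_{\ell-1})^r$ copies of $Y_\ell$, with all copies independent. Its outer norm is at most $2L-1$. By (13), it has at most $2LK^R\le N$ connections, and

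$$\mathbb E\|f-g\|_P^2\le Ck_L^{-r}=CK^{1-R}\le CN^{-1+1/R}.$$

Some realization satisfies this bound. ∎

For the lower bound, fix a smooth even function $\psi$ that is supported in $[-1,1]$, is nonincreasing on $[0,\infty)$, and has $\psi(0)=1$. The next lemma reduces an arbitrary network to a family of signed measures on the line.

**Lemma 3.** *Let $L\ge0$ and $M\ge1$ be integers, let $\epsilon>0$, and let $1/2\ge h_0\ge\dots\ge h_L>0$. Put $\psi_\ell(u)=\psi(u/h_\ell)$. There are a dimension $d$, a partition of the coordinates into $M$ blocks, a function $f\in\mathcal F_r$ and a distribution $P$ with the following property.*

*Suppose $g$ has the form (1) and $\|f-g\|_P\le\epsilon$. Let $n_i$ be the largest number of nonzero entries that any $a_j$ has in block $i$. Then there are signed measures $\nu_i$ on $\mathbb R$ and numbers $V_i\ge\|\nu_i\|$, with $\sum_iV_i\le\sum_j|b_j|$, such that*

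$$A_\ell(S):=\sum_{i\in S}\int\psi_\ell\,d\nu_i$$

*satisfies, for all $0\le\ell\le L$, $S\subseteq[M]$ and $i\in[M]$,*

*(i) $|A_\ell([M])-1|\le C\epsilon h_\ell^{-r}$;*

*(ii) $|A_\ell(S)|\le|S|/M+C\sqrt{|S|}\,\epsilon h_\ell^{-r}$;*

*(iii) $|A_\ell(\{i\})|\le4h_\ell\sqrt{n_i}\,V_i$.*

*Proof.* Take blocks of size $\lceil\epsilon^{-2}\rceil$. Let $\bar x_i$ be the average of block $i$, and set $f=M^{-1}\sum_i\phi(\bar x_i)$.

To construct $P$, let $p_0$ be the average of the uniform densities on $[-h_\ell,h_\ell]$, $0\le\ell\le L$. For $\theta\in[-1,1]^{L+1}$, put

$$w_\ell=h_\ell^r\psi_\ell^{(r+1)},\qquad p_\theta=p_0+c_1\sum_\ell\theta_\ell w_\ell,\qquad c_1=\frac1{4(L+1)\|\psi^{(r+1)}\|_\infty}.$$

We have $\int w_\ell=0$ and $c_1\sum_\ell|w_\ell|\le p_0/2$. Hence $p_\theta$ is a density, and $|w_\ell|\le p_\theta/c_1$.

Draw $\theta_0,\dots,\theta_L$ independently from the density $\varpi(y)=\cos^2(\pi y/2)$ on $[-1,1]$. Given $\theta$, draw $u_1,\dots,u_M$ independently from $p_\theta$. Independently, draw $z$ uniformly from $[-1/2,1/2]^d$. Set $x(l)=u_i+z(l)$ for $l$ in block $i$, and let $P$ be the law of $x\in D$.

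Put $f^*=M^{-1}\sum_i\phi(u_i)$ and $H=g(x)-f^*$. The choice of block size ensures $\mathbb E(f-f^*)^2\le\epsilon^2$, so $\mathbb EH^2\le4\epsilon^2$. Define

$$\sigma_{i,\ell}=\frac{(-1)^{r+1}}{r!\,h_\ell^r}\cdot\frac{w_\ell(u_i)}{p_\theta(u_i)}.$$

Given $\theta$, these variables are centered, independent across $i$, and bounded by $Ch_\ell^{-r}$. Since $\phi^{(r+1)}$ is $r!$ times the point mass at zero, integration by parts gives

$$\mathbb E[f^*\sigma_{i,\ell}]=1/M. \tag{14}$$

Next, write $a_j\cdot x-t_j=\alpha_{ji}u_i+W_{ji}$, where $\alpha_{ji}$ is the sum of the entries of $a_j$ in block $i$. Given $\theta$, the variable $W_{ji}$ is independent of $u_i$. The same integration by parts in $u_i$ gives

$$\mathbb E[\phi(a_j\cdot x-t_j)\sigma_{i,\ell}]=\operatorname{sgn}(\alpha_{ji})\,\alpha_{ji}^r\,\mathbb E\psi_\ell(W_{ji}/\alpha_{ji})$$

if $\alpha_{ji}\ne0$, and the left side vanishes if $\alpha_{ji}=0$. We therefore define

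$$\nu_i=\sum_{j:\alpha_{ji}\ne0}b_j\operatorname{sgn}(\alpha_{ji})\,\alpha_{ji}^r\operatorname{Law}(W_{ji}/\alpha_{ji}),\qquad V_i=\sum_j|b_j||\alpha_{ji}|^r.$$

These do not depend on $\ell$. Since $\sum_i|\alpha_{ji}|\le1$, we have $\sum_iV_i\le\sum_j|b_j|$. By (14),

$$A_\ell(S)-|S|/M=\mathbb E\Big[H\sum_{i\in S}\sigma_{i,\ell}\Big]. \tag{15}$$

The summands $\sigma_{i,\ell}$ are orthogonal, so Cauchy–Schwarz proves (ii).

For (i), observe that $c_1\sum_iw_\ell(u_i)/p_\theta(u_i)$ is the derivative of $\log\prod_ip_\theta(u_i)$ with respect to $\theta_\ell$. The variable $H$ is a bounded function of $(u,z)$ alone. Integrating by parts in $\theta_\ell$, as in the proof of the van Trees inequality [18], gives

$$c_1\,\mathbb E\Big[H\sum_i\frac{w_\ell(u_i)}{p_\theta(u_i)}\Big]=\mathbb E\big[\partial_{\theta_\ell}\mathbb E(H\mid\theta)\big]=-\mathbb E\Big[H\,\frac{\varpi'(\theta_\ell)}{\varpi(\theta_\ell)}\Big].$$

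Since $\int(\varpi')^2/\varpi=\pi^2$, the right side is at most $2\pi\epsilon$ in absolute value. Together with (15), this proves (i).

Finally, $W_{ji}$ is the sum of $a_j\cdot z$ and a variable independent of $z$. By (4), its density is at most $2/\|a_j\|_2$. Since $|\alpha_{ji}|\le\sqrt{n_i}\,\|a_j\|_2$, the density of $W_{ji}/\alpha_{ji}$ is at most $2\sqrt{n_i}$. As $\int\psi_\ell\le2h_\ell$, this proves (iii). ∎

*Proof of the lower bound in Theorem 4.* Let $K=N^{1/R}$, which need not be an integer, and let $0<\delta\le1/2$. Apply Lemma 3 with

$$h_\ell=\delta k_\ell^{-1/2},\qquad M=\lceil N/\delta\rceil,\qquad\epsilon=\delta h_L^r=\delta^{r+1}N^{-\frac12+\frac1{2R}}.$$

Suppose that $g\in\mathcal C_{N,V}$ has error at most $\epsilon$. We show that $V\ge2L+1-C\delta$.

Define nested sets of blocks by $S_0=[M]$, $S_{L+1}=\emptyset$, and

$$S_\ell=\{i:n_i\ge k_\ell\},\qquad1\le\ell\le L.$$

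For $1\le\ell\le L$ and $i\notin S_\ell$, property (iii) gives $|A_\ell(\{i\})|\le4\delta V_i$. Combining this with (i) and $V<2L+1$, we obtain

$$A_\ell(S_\ell)\ge1-C\delta,\qquad0\le\ell\le L. \tag{16}$$

Since $\sum_in_i\le N$, we have $|S_\ell|\le N/k_\ell$ for $1\le\ell\le L$. For any subset $S$ of such an $S_\ell$, property (ii) and (13) give

$$|A_{\ell-1}(S)|\le\delta+C\delta\Big(\frac{Nk_{\ell-1}^r}{k_\ell k_L^r}\Big)^{1/2}=\delta+C\delta\Big(\frac N{Kk_L^r}\Big)^{1/2}\le C\delta. \tag{17}$$

The sets $T_\ell=S_\ell\setminus S_{\ell+1}$ partition $[M]$. By (16) and (17),

$$A_\ell(T_\ell)=A_\ell(S_\ell)-A_\ell(S_{\ell+1})\ge1-C\delta\qquad(0\le\ell\le L),$$

$$|A_{\ell-1}(T_\ell)|\le C\delta\qquad(1\le\ell\le L).$$

Because $0\le\psi_\ell\le\psi_{\ell-1}\le1$, we have $|2\psi_\ell-\psi_{\ell-1}|\le1$. Hence, for $1\le\ell\le L$,

$$\sum_{i\in T_\ell}V_i\ge2A_\ell(T_\ell)-A_{\ell-1}(T_\ell)\ge2-C\delta.$$

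Also $\sum_{i\in T_0}V_i\ge A_0(T_0)\ge1-C\delta$. Adding these inequalities gives $V\ge2L+1-C\delta$, where we may assume $C\ge2$.

The choice $\delta=(2L+1-V)/(2C)$ makes this impossible. Therefore $E_r(N,V)\ge\epsilon$, as claimed. ∎

**Remark 4.** Lemma 3 also shows that the gain over (3) in (5) requires a growing outer norm. Take $L=0$, $h_0=\delta/\sqrt k$ and $\epsilon=\delta h_0^r$. If $g$ has fan-in at most $k$, outer norm at most $V$ and error at most $\epsilon$, then (i) and (iii) give $1-C\delta\le4\delta V$. This fails for $\delta=c/V$. Together with the width term of Theorem 3, it follows that (3) has the optimal order for the worst input distribution at every fixed $V\ge1$.

**Remark 5.** The lower bound in Theorem 4 uses sparsity only through $\sum_in_i\le N$. It therefore holds for every network of outer norm at most $V$ that reads at most $N$ distinct inputs, however densely they are connected. The distribution in Lemma 3 has dependent coordinates, and we have not determined the corresponding rate at fixed $V$ for uniform inputs.

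## References

[1] J. M. Klusowski and A. R. Barron. Approximation by combinations of ReLU and squared ReLU ridge functions with $\ell^1$ and $\ell^0$ controls. *IEEE Trans. Inform. Theory* 64, 2018. arXiv:1607.07819.

[2] A. R. Barron. Universal approximation bounds for superpositions of a sigmoidal function. *IEEE Trans. Inform. Theory* 39, 1993.

[3] J. M. Klusowski and A. R. Barron. Risk bounds for high-dimensional ridge function combinations including neural networks. arXiv:1607.01434.

[4] Y. Makovoz. Random approximants and neural networks. *J. Approx. Theory* 85, 1996.

[5] J. W. Siegel and J. Xu. Sharp bounds on the approximation rates, metric entropy, and $n$-widths of shallow neural networks. arXiv:2101.12365.

[6] J. W. Siegel and J. Xu. High-order approximation rates for shallow neural networks with cosine and ReLU$^k$ activation functions. arXiv:2012.07205.

[7] A. R. Barron and J. M. Klusowski. Approximation and estimation for high-dimensional deep learning networks. arXiv:1809.03090.

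[8] R. Theisen, J. M. Klusowski, H. Wang, N. S. Keskar, C. Xiong and R. Socher. Global capacity measures for deep ReLU networks via path sampling. arXiv:1910.10245.

[9] X. Huang and E. Viola. Approximate degree-weight and indistinguishability. ECCC TR19-085, 2019.

[10] A. Bogdanov, N. S. Mande, J. Thaler and C. Williamson. Approximate degree, secret sharing, and concentration phenomena. arXiv:1906.00326.

[11] R. K. Vinayak, W. Kong, G. Valiant and S. Kakade. Maximum likelihood estimation for learning populations of parameters. *ICML*, 2019.

[12] Y. Peres. Noise stability of weighted majority. arXiv:math/0412377.

[13] M. B. Giles. Multilevel Monte Carlo path simulation. *Oper. Res.* 56, 2008.

[14] K. Bujok, B. M. Hambly and C. Reisinger. Multilevel simulation of functionals of Bernoulli random variables with application to basket credit derivatives. *Methodol. Comput. Appl. Probab.* 17, 2015.

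[15] M. B. Giles and A.-L. Haji-Ali. Multilevel nested simulation for efficient risk estimation. arXiv:1802.05016.

[16] D. Hensley. Slicing the cube in $\mathbb R^n$ and probability. *Proc. Amer. Math. Soc.* 73, 1979.

[17] K. Ball. Cube slicing in $\mathbb R^n$. *Proc. Amer. Math. Soc.* 97, 1986.

[18] R. D. Gill and B. Y. Levit. Applications of the van Trees inequality: a Bayesian Cramér–Rao bound. *Bernoulli* 1, 1995.
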